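\documentclass{amsart}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}

\title[When is testing a tree easier?]{Information complexity of the random cluster model: When is testing a tree easier than finding it?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Steel, Sz\'ekely and Mossel showed that, under the random cluster model with substitution probabilities in a fixed interval $[a,b]\subset(0,\frac12)$, a bounded number of characters suffices to test a binary phylogenetic tree on $n$ leaves. They asked what happens at higher probabilities. We determine the numbers of characters needed for testing, for testing with one-sided error and for reconstructing. The bounds are tight up to constant factors, uniformly in $n$, $a$, $b$ and the error probability $\epsilon\leq\frac13$, provided $b$ is bounded away from $1$. For fixed $a$, $b$ and $\epsilon$, the advantage of testing vanishes at $b=\frac12$, where testing and reconstructing both need order $\log^3 n$ characters. For $b>\frac12$ both need order $n^{2\alpha}$, where $\alpha=-\log_2(2-2b)$, while one-sided testing needs order $n^{4\alpha}$. For $b<\frac12$, the constant in the original error bound is exact as $n\to\infty$. Finally, if $a<b$ and the probabilities may vary between characters, then checking for homoplasy is an optimal test for every $b<1$, up to a factor depending on $a$ and $b$.
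\end{abstract}

\maketitle

\section{Introduction}

Some evolutionary changes, such as rearrangements of gene order, almost never produce the same state twice. The random cluster model describes characters of this kind. Each edge of a phylogenetic tree is cut with some `substitution probability', and we observe which of the $n$ leaves remain connected. We consider binary trees whose substitution probabilities are unknown but lie in an interval $[a,b]\subset(0,1)$.

Mossel and Steel \cite{cluster} found a phase transition in the number of characters (the `sequence length') needed to reconstruct such a tree. Order $\log n$ characters are necessary and sufficient when $b<\frac12$. When $b>\frac12$, their lower bound has order $n^\alpha$, where
$$\alpha=-\log_2(2-2b).$$
Finite-state models have a similar transition \cite{dmr,mos,mrs}. For balanced trees under the two-state model, Mossel \cite{mos} gave polynomial upper and lower bounds beyond the transition, with different exponents.

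Steel, Sz\'ekely and Mossel \cite{ssm} compared reconstruction with the task of testing a proposed tree. For the random cluster model with $b<\frac12$, they proved that a number of characters independent of $n$ suffices. Their test rejects a tree if some character shows homoplasy on it. It never rejects the true tree, a property they call `strong accuracy'. They closed by asking for the sequence length that testing requires outside the logarithmic range.

Here we answer that question for the random cluster model. We show that, for i.i.d.\ characters, no test improves by more than a constant factor on the better of two strategies: check for homoplasy, or ignore the proposal and reconstruct the tree. The factor is uniform as long as $b$ is bounded away from $1$ and the error probability is at most $\frac13$. We also find the order of the sequence length for reconstruction, which, to our knowledge, was not known for $b\geq\frac12$. When $a$, $b$ and the error probability are fixed, the worst-case rates are as follows. Each entry is both an upper and a lower bound.

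\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $b<\frac12$ & $b=\frac12$ & $b>\frac12$\\ \hline
Testing & $1$ & $\log^3n$ & $n^{2\alpha}$\\
Reconstructing & $\log n$ & $\log^3n$ & $n^{2\alpha}$\\
Testing with strong accuracy & $1$ & $\log^4n$ & $n^{4\alpha}$\\ \hline
Testing, varying probabilities & $1$ & $\log^4n$ & $n^{4\alpha}$\\
Reconstructing, varying probabilities & $\log n$ & $\log^5n$ & $n^{4\alpha}$
\end{tabular}
\end{center}

The rates in the first column go back to \cite{cluster,ssm}. The last two rows assume $a<b$ and allow each character its own probabilities in $[a,b]$, an extension considered at the end of \cite{ssm}. Thus, beyond the transition, strong accuracy costs the square of the sequence length needed to find the tree. Variation between characters, within however narrow an interval, has the same cost.

The exponents have a simple origin. Four subtrees meet at an interior edge. A character can rule out a wrong arrangement of them only if states from that edge survive to the leaves in all four. The frequency of shared states already carries information when they survive in two. Variation between characters can erase this weaker signal, and also the signal from three subtrees.

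Section~\ref{general} gives the definitions, a general lower bound and some estimates for survival probabilities. Section~\ref{main} states and proves the three theorems, including an exact limit for the error of the best test when $b<\frac12$. Section~\ref{conc} discusses parsimony and some remaining questions.

\section{Testing, reconstructing and survival}
\label{general}

\subsection{Definitions: Accuracy and the random cluster model}

We use the framework of \cite{ssm}. Samples are drawn from a distribution that depends on a discrete parameter and possibly on a nuisance parameter. Procedures may be randomized, and the following requirements must hold for all values of both parameters.

A reconstruction method has {\em accuracy $1-\epsilon$} if it returns the true discrete parameter with probability at least $1-\epsilon$. A test is given a candidate value together with the samples. It has {\em accuracy $1-\epsilon$} if it accepts the true value, and rejects any given false value, each with probability at least $1-\epsilon$. It has {\em strong accuracy $1-\epsilon$} if, in addition, it accepts the true value with probability $1$.

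In the {\em random cluster model}, the discrete parameter is a binary phylogenetic tree $\T$. This is an unrooted tree with leaves labelled $1,\ldots,n$, where $n\geq4$, and with all other vertices of degree $3$. The nuisance parameter assigns a probability $p(e)\in[a,b]$ to each edge, where $0<a\leq b<1$ are known. Edges are cut independently with these probabilities. The partition of the leaves into connected classes is a {\em character}.

A character is {\em homoplasy-free} on a tree if its blocks span vertex-disjoint subtrees, as they always do in the generating tree. The test $\psi_H$ of \cite{ssm} accepts a candidate exactly when all the characters are homoplasy-free on it.

Let $k_t$, $k_s$ and $k_r$ be the least numbers of i.i.d.\ characters that allow, respectively, testing with accuracy $1-\epsilon$, testing with strong accuracy $1-\epsilon$, and reconstruction with accuracy $1-\epsilon$. A reconstructed tree can be compared with the candidate, so
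\begin{equation}
\label{trivial}
k_t\leq\min\{k_s,k_r\}.
\end{equation}

Throughout, $\log$ is the natural logarithm, and we write
$$\lambda=1-b,\qquad H=\log_2n,\qquad \ell=\log(1/\epsilon),$$
$$\delta=\max\{2b-1,0\},\qquad L=\min\{H,1/\delta\},$$
with $L=H$ if $\delta=0$. Unless stated otherwise, $0<\epsilon\leq\frac13$, we have $b\leq b_0$ for a fixed $b_0<1$, and $c,C$ are positive constants that depend only on $b_0$ and may change from line to line. We write $x\asymp y$ for $cy\leq x\leq Cy$.

\subsection{Lower bounds from independent copies}

All our lower bounds reduce to one abstract problem. Let $P,Q$ be distributions on a finite set, with intersecting supports. The discrete parameter is $\omega\in\{0,1\}^m$. A sample has $m$ independent coordinates, and coordinate $i$ has distribution $P$ if $\omega_i=0$ and $Q$ if $\omega_i=1$. Put
$$g=\sum_{x:P(x)=0}Q(x),\qquad M=\frac1{(1-g)^2}\sum_{x:P(x)>0}\frac{Q(x)^2}{P(x)},\qquad \rho=\sum_x\sqrt{P(x)Q(x)}.$$
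Part (i) below adapts the second moment argument of \cite[Theorem 3.1]{ssm} to the case $g>0$. Part (ii) is a standard bound by the Hellinger affinity $\rho$.

\begin{proposition}
\label{copies}
Suppose that $k$ i.i.d.\ samples are given.
\begin{itemize}
\item[(i)] For any $\epsilon\in(0,1)$, a test with accuracy $1-\epsilon$ requires
$$\epsilon\geq(1-g)^k\Bigl(1-\epsilon-\sqrt{\epsilon(M^k-1)/m}\Bigr),$$
and a test with strong accuracy $1-\epsilon$ requires $\epsilon\geq(1-g)^k$.
\item[(ii)] For $\epsilon\leq\frac13$, accuracy $1-\epsilon$ requires $k\log(1/\rho)\geq c\ell$ for testing and $k\log(1/\rho)\geq c\log(m/\epsilon)$ for reconstructing, where $c>0$ is absolute.
\end{itemize}
\end{proposition}

\begin{proof}
{\em Part (i).} Take the candidate $\omega=0$, and let $\EE$ denote expectation under it. Let $\widetilde Q$ be $Q$ conditioned on the support of $P$, so that $Q\geq(1-g)\widetilde Q$. Write $x_{ij}$ for coordinate $i$ of sample $j$, and set
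$$W=\frac1m\sum_{i=1}^m\prod_{j=1}^k\frac{\widetilde Q(x_{ij})}{P(x_{ij})}.$$
By independence, $W$ has mean $1$ and variance $(M^k-1)/m$. Let $\zeta$ be the probability of rejection given the data, so that $\EE\zeta^2\leq\EE\zeta\leq\epsilon$. Averaging the acceptance probability over the $m$ parameters with a single nonzero entry gives
$$\epsilon\geq(1-g)^k\,\EE[W(1-\zeta)]=(1-g)^k\bigl(1-\EE\zeta-\EE[(W-1)\zeta]\bigr).$$
The first claim follows from the Cauchy--Schwarz inequality. Under strong accuracy, $\zeta=0$ almost surely, which gives the second.

{\em Part (ii).} Let $P^k,Q^k$ be the product distributions and let $\eta=\frac12\sum\min\{P^k,Q^k\}$. Then $\frac12\sum\max\{P^k,Q^k\}=1-\eta$, and Cauchy--Schwarz gives $\rho^{2k}\leq4\eta(1-\eta)$.

A test must distinguish two parameters that differ in one entry, so $\eta\leq\epsilon$. For uniformly random $\omega$, the best reconstruction method succeeds with probability $(1-\eta)^m$, because the likelihood is maximized one coordinate at a time. Reconstruction therefore requires $m\eta\leq-\log(1-\epsilon)\leq\frac54\epsilon$. Both claims follow, since on $(0,\frac5{12}]$ the function $4x(1-x)$ is increasing and is at most $x^{c}$ for an absolute $c>0$.
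\end{proof}

\subsection{The probability that a state survives}

Cut each edge of a complete rooted binary tree of height $h$ with probability $b$, and let $f(h)$ be the probability that the root remains connected to a leaf. Then
$$f(0)=1,\qquad f(h+1)=\phi(f(h)),\qquad\mbox{where }\phi(x)=1-(1-\lambda x)^2.$$
Extend $f$ to $[0,\infty)$ by linear interpolation, and put
$$s=f(H).$$

\begin{lemma}
\label{survival}
Let $q=1/(2\lambda)$ and $V(h)=\sum_{i=0}^hq^i$.
\begin{itemize}
\item[(i)] The function $f$ is positive, non-increasing and convex. For $x\geq0$,
$$\lambda f(x)\leq f(x+1)\leq(1-\delta)f(x)\quad\mbox{and}\quad f(x+1)\leq\phi(f(x)).$$
\item[(ii)] For integers $h\geq0$, we have $\frac14V(h)\leq1/f(h)\leq V(h)$.
\item[(iii)] For integers $h,j$ with $0\leq j\leq\min\{h,L\}$, we have $f(h)\leq Cf(h+j)$.
\end{itemize}
\end{lemma}

\begin{proof}
On $[0,1]$, the function $\phi$ is increasing and concave, and $\lambda x\leq\phi(x)\leq2\lambda x$. Since $\phi(1)\leq1$, the sequence $f(h)$ is positive and non-increasing. In the identity
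$$f(h)-f(h+1)=f(h)\bigl(1-2\lambda+\lambda^2f(h)\bigr),$$
both factors are therefore non-negative and non-increasing. This proves convexity. As $1-\delta=\min\{1,2\lambda\}$, the inequalities in (i) hold at integers. They extend to all $x$ by interpolation and the concavity of $\phi$.

Next, $1/\phi(x)=q/x+1/(4-2\lambda x)$, and the last term lies in $[\frac14,\frac12]$. Induction gives (ii).

For (iii), note that $j\leq h$ implies $V(h+j)\leq(1+q^j)V(h)$. If $\delta=0$ then $q^j\leq1$. Otherwise $q^j=(1-\delta)^{-j}\leq\exp(j\delta q)\leq e^q\leq C$. Now apply (ii).
\end{proof}

In particular, $s\asymp1/V(\lfloor H\rfloor)$. For fixed $b$, it follows that $s$ has order $1$, $1/\log n$ or $n^{-\alpha}$, according as $b<\frac12$, $b=\frac12$ or $b>\frac12$.

\section{Sequence length under the random cluster model}
\label{main}

Our main result is the following.

\begin{theorem}
\label{rates}
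Fix $b_0<1$. Consider i.i.d.\ characters from the random cluster model on binary phylogenetic trees, with substitution probabilities in $[a,b]$. For all $n\geq4$, $0<a\leq b\leq b_0$ and $0<\epsilon\leq\frac13$,
$$k_s\asymp\frac{\ell}{as^4},\qquad k_r\asymp\frac{L+\ell}{as^4+a^2s^2},\qquad k_t\asymp\min\{k_s,k_r\},$$
with constants that depend only on $b_0$.
\end{theorem}

{\bf Remark:}
The theorem gives the first three rows of the table. It includes the case $a=b$, in which all the probabilities are known. It also gives
$$\frac{k_r}{k_t}\asymp1+\frac L\ell\cdot\frac{s^2}{a+s^2},$$
so the logarithmic gap found in \cite{ssm} is the largest possible, even if $a$ and $b\leq b_0$ depend on $n$. To see where the gap closes, fix $a$ and $\epsilon$ and let $b$ depend on $n$. By Lemma~\ref{survival}, $s\asymp1-2b+1/H$ for $b\leq\frac12$, and $s\leq C/H$ otherwise. Hence $k_t=o(k_r)$ if and only if $(\frac12-b)\sqrt{\log n}\to+\infty$.

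\medskip

We prove the upper bounds in Section~\ref{upper} and the lower bounds in Section~\ref{lower}.

\subsection{Homoplasy and shared states give the upper bounds}
\label{upper}

A {\em pendant subtree} of $\T$ is a component obtained by deleting one edge, rooted at its endpoint of that edge. If it is not a single leaf, removing its root leaves two pendant subtrees, its {\em children}. Define the {\em mean depth} by $d(A)=0$ for a leaf and
$$d(A)=1+\tfrac12\bigl(d(A_1)+d(A_2)\bigr)$$
when $A$ has children $A_1,A_2$. Put $r(A)=f(d(A))$, which depends only on the shape of $A$ and on $b$. Let $\sigma_A$ be the probability that the root of $A$ remains connected to a leaf of $A$.

The first lemma says that survival is never less likely than $s$, and that it controls a union bound over all pairs of pendant subtrees.

\begin{lemma}
\label{pendant}
For any tree $\T$ with probabilities in $[a,b]$, every pendant subtree satisfies $\sigma_A\geq r(A)\geq s$. Moreover, summing over ordered pairs of pendant subtrees,
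\begin{equation}
\label{union}
\sum_{A,B}\exp\Bigl(-40(L+\ell)\frac{r(A)r(B)}{s^2}\Bigr)\leq\frac\epsilon2.
\end{equation}
\end{lemma}

\begin{proof}
By induction and the arithmetic--geometric mean inequality, $A$ has at least $2^{d(A)}$ leaves. Hence $d(A)\leq H$ and $r(A)\geq s$. By induction again, and Lemma~\ref{survival}(i),
$$\sigma_A\geq1-(1-\lambda\sigma_{A_1})(1-\lambda\sigma_{A_2})\geq\phi\Bigl(\frac{\sigma_{A_1}+\sigma_{A_2}}2\Bigr)\geq\phi\bigl(f(d(A)-1)\bigr)\geq r(A).$$

Let $j(A)=\lfloor H-d(A)\rfloor$. We claim that at most $2^{4j+13}$ pendant subtrees have $j(A)=j$. There are fewer than $4n$ pendant subtrees, so we may assume $H>2j+4$. Suppose that $j(A)=j$. All mean depths are at most $H$, so each child of $A$ has mean depth at least $H-2j-4>0$, and each grandchild has mean depth at least $H-4j-10$. Thus, if $v$ is the root of a child of $A$, all three components of $\T-v$ contain at least $n2^{-4j-10}$ leaves of $\T$.

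Suppose that $N\geq1$ vertices have this last property. Contract each component of their complement to a point. The resulting tree has at least $N$ vertices of degree $3$, and hence at least $N+2$ leaves. These leaves represent disjoint sets of at least $n2^{-4j-10}$ leaves of $\T$, so $N\leq2^{4j+10}$. Each $v$ arises from at most six subtrees $A$, and the claim follows.

Lemma~\ref{survival}(i) gives $r(A)\geq s(1-\delta)^{-j(A)}\geq s(1+\delta j(A))$. Since $j(A)\leq H$, we obtain $r(A)/s\geq\max\{1,j(A)/L\}$. Consequently,
$$(L+\ell)\frac{r(A)r(B)}{s^2}\geq\ell+\max\{j(A),j(B)\}\geq\tfrac12\bigl(\ell+j(A)+j(B)\bigr).$$
The sum in (\ref{union}) is therefore at most
$$\epsilon^{20}\Bigl(\sum_{j\geq0}2^{4j+13}e^{-20j}\Bigr)^2\leq2^{28}\epsilon^{20}\leq\frac\epsilon2.\qedhere$$
\end{proof}

To compare two different trees $\T,\T'$, we use the reduction in the proof of \cite[Lemma 3.4]{ssm}. A {\em cherry} is a pair of leaves with a common neighbour. As long as the trees share a cherry, delete its two leaves from both trees and regard their neighbour as a new leaf. The resulting {\em reduced trees} $\T_*,\T'_*$ are still different, so they have at least four leaves. They share no cherry, and each of their leaves represents a pendant subtree common to $\T$ and $\T'$.

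The next lemma combines (\ref{union}) with the event used to prove \cite[Theorem 3.3]{ssm}.

\begin{lemma}
\label{homoplasy}
Suppose that $k$ independent characters evolve on $\T$, each with its own substitution probabilities in $[a,b]$. Then $\psi_H$ accepts any given false tree with probability at most $(1-a\lambda^4s^4)^k$. If $k\geq40(L+\ell)/(a\lambda^4s^4)$, then with probability at least $1-\epsilon$ it accepts no tree other than $\T$.
\end{lemma}

\begin{proof}
Let $A,B$ be disjoint pendant subtrees of $\T$ whose roots are at distance at least $3$. On the path between these roots, let $u$ be the vertex next to $A$ and $v$ the vertex next to $B$. Let $A^\circ,B^\circ$ be the pendant subtrees that leave the path at $u,v$. Define $E_{AB}$ to be the event that:
\begin{itemize}
\item the first edge on the path from $u$ to $v$ is cut;
\item $u$ is connected to a leaf of $A$ and to a leaf of $A^\circ$; and
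\item $v$ is connected to a leaf of $B$ and to a leaf of $B^\circ$.
\end{itemize}
By independence of the edges, $\PP(E_{AB})\geq a\lambda^4s^2r(A)r(B)\geq a\lambda^4s^4$.

Given $\T'\neq\T$, let $A,B$ be the subtrees represented by a cherry of $\T'_*$. They do not form a cherry of $\T_*$, so $E_{AB}$ is defined. When it occurs, two different blocks meet $A$ and $B$ respectively, and each contains a leaf outside $A\cup B$. In $\T'$, the subtrees spanned by these blocks both contain the common neighbour of the roots of $A$ and $B$. So $\psi_H$ rejects $\T'$, which proves the first claim.

The events $E_{AB}$ are defined from $\T$ alone. For $k$ as stated, (\ref{union}) shows that, with probability at least $1-\epsilon$, each of them occurs for some character. This proves the second claim.
\end{proof}

When $s$ is small, it is better to count shared states. For disjoint pendant subtrees $A,B$ of $\T$, the probability that some block meets both is
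\begin{equation}
\label{product}
\pi(A,B)=\sigma_A\sigma_B\Lambda(A,B),
\end{equation}
where $\Lambda(A,B)$ is the product of $1-p(e)$ along the path between their roots. We use the same notation $\Lambda$ for paths between arbitrary vertices. Let $\hat\pi(A,B)$ be the proportion of the $k$ characters in which some block meets both $A$ and $B$. Put $\kappa=\lambda^5/80$. We say that a tree with probabilities in $[a,b]$ {\em fits} the data if
$$\bigl|\sqrt{\hat\pi(A,B)}-\sqrt{\pi(A,B)}\bigr|\leq\kappa a\sqrt{r(A)r(B)}$$
for all its pairs of disjoint pendant subtrees.

We will show that at most one tree can fit. Applying the four-point condition to nearby leaves, or to roots of known subtrees, is a familiar idea \cite{dmr,logs,mos}. Separating two trees by a well-placed cherry or by common subtrees is in the spirit of \cite{rs,teasing}. The difficulty here is that the factors $\sigma_A$ are unknown, may be very small, and may differ greatly between the two trees.

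\begin{lemma}
\label{unique}
If $(\T,p)$ and $(\T',p')$ fit the same data, then $\T=\T'$.
\end{lemma}

\begin{proof}
Suppose otherwise, and pass to the reduced trees. By symmetry, we may assume that $\T_*$ has at least as many cherries as $\T'_*$. Call a leaf $x$ of $\T'_*$, with neighbour $u$, {\em shallow} if each of the two other components of $\T'_*-u$ contains a leaf within distance $5$ of $u$.

We first find a cherry of $\T_*$ whose leaves are both shallow in $\T'_*$. If $x$ is not shallow, choose a component at $u$ that violates the condition. In it, let $w$ be the neighbour of $u$, and let $w'$ be a further neighbour of $w$. Both $w$ and $w'$ are interior vertices adjacent to no leaf. For each of them, the nearest leaves are exactly those adjacent to $u$, so different vertices $u$ give disjoint pairs $\{w,w'\}$. At most two leaves are adjacent to $u$. Hence the number of leaves that are not shallow is at most the number of interior vertices adjacent to no leaf. The latter is the number of cherries of $\T'_*$ minus $2$, as one sees by deleting all leaves and counting degrees. The cherries of $\T_*$ are disjoint, so one of them, say $\{x,y\}$, consists of shallow leaves.

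Let $u,v$ be the neighbours of $x,y$ in $\T'_*$. They are distinct, since no cherry is shared. Choose leaves $x_1,x_2$ within distance $5$ of $u$, one in each of the two other components at $u$, with $x_1$ in the component that does not contain $y$. Choose $y_1,y_2$ at $v$ in the same way, with $y_1$ in the component that does not contain $x$.

Use primes for quantities computed from $(\T',p')$. Since both trees fit, any two leaves $z,z'$ of the reduced trees satisfy
\begin{equation}
\label{close}
\bigl|\sqrt{\pi(z,z')}-\sqrt{\pi'(z,z')}\bigr|\leq2\kappa a\sqrt{r(z)r(z')}\leq2\kappa a\sqrt{\sigma'_z\sigma'_{z'}}.
\end{equation}
If $\Lambda'(z,z')\geq\lambda^{10}/16$, then dividing by $\sqrt{\pi'(z,z')}$ shows that $\sqrt{\pi/\pi'}$ is within $a/10$ of $1$. Thus
\begin{equation}
\label{ratio}
\Lambda'(z,z')\geq\frac{\lambda^{10}}{16}\quad\Longrightarrow\quad\Bigl|\log\frac{\pi(z,z')}{\pi'(z,z')}\Bigr|\leq\frac a4.
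\end{equation}
This applies to all pairs from $\{x,x_1,x_2\}$. On the other hand, (\ref{product}) gives
$$\frac{\pi(x,x_1)\pi(x,x_2)}{\pi(x_1,x_2)}\leq\sigma_x^2,\qquad
\frac{\pi'(x,x_1)\pi'(x,x_2)}{\pi'(x_1,x_2)}=\bigl(\sigma'_x\Lambda'(x,u)\bigr)^2\geq(\lambda\sigma'_x)^2.$$
Hence $\sigma_x\geq\lambda\sigma'_x/2$, and likewise $\sigma_y\geq\lambda\sigma'_y/2$.

Since $\{x,y\}$ is a cherry of $\T_*$, it follows that $\pi(x,y)\geq\lambda^4\sigma'_x\sigma'_y/4$. By (\ref{close}),
$$\sqrt{\Lambda'(u,v)}\geq\sqrt{\Lambda'(x,y)}\geq\lambda^2/2-2\kappa a\geq\lambda^2/4.$$
Each path in $\T'_*$ from $\{x,y\}$ to $\{x_1,y_1\}$ has at most six edges outside the path from $u$ to $v$. So (\ref{ratio}) applies to all four of these pairs. However,
$$\frac{\pi(x,y_1)\pi(y,x_1)}{\pi(x,x_1)\pi(y,y_1)}=1,\qquad
\frac{\pi'(x,y_1)\pi'(y,x_1)}{\pi'(x,x_1)\pi'(y,y_1)}=\Lambda'(u,v)^2\leq e^{-2a}.$$
By (\ref{ratio}), the logarithms of these two quantities differ by at most $a$. This is a contradiction.
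\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{rates}]
Lemma~\ref{homoplasy} gives $k_s\leq C\ell/(as^4)$ and $k_r\leq C(L+\ell)/(as^4)$.

For a second reconstruction method, return a tree that fits the data for some choice of probabilities in $[a,b]$, or an arbitrary tree if there is none. A binomial proportion $\hat\pi$ with $k$ trials and mean $\pi$ satisfies
$$\PP\bigl(|\sqrt{\hat\pi}-\sqrt\pi|>x\bigr)\leq2e^{-kx^2}.$$
This follows from Chernoff's bound, because the relative entropy between Bernoulli distributions with means $y$ and $\pi$ is at least $(\sqrt y-\sqrt\pi)^2$. If $k\geq40(L+\ell)/(\kappa^2a^2s^2)$, then (\ref{union}) shows that the generating tree fits with probability at least $1-\epsilon$. By Lemma~\ref{unique}, it is then the tree returned.

The better of the two methods gives the bound on $k_r$, and (\ref{trivial}) gives the bound on $k_t$.
\end{proof}

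\subsection{No test improves on both strategies}
\label{lower}

We now realize the problem of Proposition~\ref{copies} inside a tree. For $t\geq1$, an {\em arm} is a complete rooted binary tree of height $t-1$ with an extra edge above its root. Its edges lie in levels $1,\ldots,t$, with $2^{i-1}$ edges in level $i$. Take four arms and a {\em central edge}. The {\em core} $\G_0$ has arms $1,2$ at one end of the central edge and arms $3,4$ at the other. The core $\G_1$ has arms $1,3$ at one end and $2,4$ at the other. The two cores have the same $2^{t+1}$ leaves. Their substitution probabilities will be chosen later.

Form a {\em piece} by making each leaf of a core the root of a complete binary tree of height $h$. If $m2^{h+t+1}\leq n$, we can assemble $m$ pieces into a binary tree with $n$ leaves, as follows. Start with one piece. To add another, identify one of its leaves with a leaf of the current tree, and attach a new pendant edge at that vertex. When all the pieces are in place, repeatedly attach two pendant edges to a leaf until there are $n$ leaves. Fix these choices and the leaf labels, and give probability $b$ to every edge outside the cores.

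For $\omega\in\{0,1\}^m$, let $\T_\omega$ be the tree whose $i$th piece has core $\G_{\omega_i}$. These trees are distinct. Indeed, the four sets of leaves reached through the arms of core $i$ do not depend on $\omega$, and $\omega_i$ determines how they are paired.

In a given piece, let $R$ be the set of core leaves that remain connected to the bottom of their tree of height $h$. Each core leaf belongs to $R$ with probability $z=f(h)$, independently of the others and of the cuts in the core. The {\em record} of the piece is $R$ together with its partition into classes connected in the core. Let $P$ and $Q$ be the distributions of the record for $\G_0$ and $\G_1$.

From the $m$ independent records, we can simulate a character on $\T_\omega$ without knowing $\omega$. Draw the cuts outside the cores from their conditional distribution given the sets $R$. These cuts and the records determine which leaves are connected. So a procedure for trees yields a procedure for $\omega$ with the same accuracy or strong accuracy, and Proposition~\ref{copies} applies.

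For $n\geq2^{t+1}$, our usual choice of $h$ and $m$ will be
$$H_1=\lfloor H\rfloor-t-1,\qquad j=\lfloor\tfrac12\min\{L,H_1\}\rfloor,\qquad h=H_1-j,\qquad m=2^j.$$
Then $m2^{h+t+1}\leq n$ and $L\leq2j+t+4$. Lemma~\ref{survival} gives $f(h)\leq Cf(H_1)\leq C\lambda^{-t-2}s$. Since $\ell\geq1$, we have
\begin{equation}
\label{choice}
z\leq C_ts\quad\mbox{and}\quad L+\ell\leq C_t\log(m/\epsilon),
\end{equation}
where $C_t$ depends only on $t$ and $b_0$.

\begin{lemma}
\label{quartet}
Let $t=1$ and $h\geq0$. Give the central edge probability $a$ and the other four core edges probability $b$. Then the record distributions satisfy
$$g=a\lambda^4z^4,\qquad\log M\leq C(az^4+a^2z^2),\qquad\log(1/\rho)\leq C(az^4+a^2z^2).$$
\end{lemma}

\begin{proof}
Conditioning on the central edge, write
$$P=(1-a)S+aP_1,\qquad Q=(1-a)S+aQ_1,$$
where $S$ is the common distribution when that edge is uncut. For each possible $R$, the support of $S$ consists of the partitions with at most one non-singleton block. Outside this support, $P$ charges only $12|34$ and $Q$ charges only $13|24$, each with mass $a\lambda^4z^4$. This gives $g$.

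We claim that $P_1,Q_1\leq(4/b)S$ on the support of $S$. By symmetry it suffices to consider $P_1$, and we may condition on $R$. The three distributions agree if $|R|\leq1$, so let $|R|\geq2$.

The partition into singletons has probability at least $b^{|R|-1}$ under $S$. Under $P_1$, its probability is at most $1$, $2b$ or $4b^2$, for $|R|=2$, $3$ or $4$. A partition with exactly one non-singleton block is possible under $P_1$ only if that block is $\{1,2\}$ or $\{3,4\}$. Its probability under $S$ is then $\lambda^2b^{|R|-2}$. Under $P_1$, it is $\lambda^2$ for $|R|\leq3$ and at most $2b\lambda^2$ for $|R|=4$. This proves the claim.

Since $\PP(|R|\geq2)\leq6z^2$, we obtain
$$D:=\sum_{S>0}\frac{(P-Q)^2}P\leq\frac{a^2}{1-a}\cdot\frac4b\sum_{|R|\geq2}(P_1+Q_1)\leq\frac{48a^2z^2}{b(1-a)}.$$
If $b\geq\frac14$, this is at most $Ca^2z^2$. If $b<\frac14$, then $z\geq\frac13$ by Lemma~\ref{survival}(ii), and $a\leq b$ gives $D\leq Caz^4$. Finally,
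$$M=\frac{1-g+D}{(1-g)^2},\qquad\rho=1-g-\frac12\sum_{S>0}(\sqrt P-\sqrt Q)^2\geq1-g-D.$$
Both $1-g$ and $\rho$ are at least $1-a\geq1-b_0$. Hence $\log M$ and $\log(1/\rho)$ are at most $C(g+D)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{rates}]
Use the cores of Lemma~\ref{quartet}, with $h,m$ as in (\ref{choice}), and put $\Delta=as^4+a^2s^2$. Then
$$-\log(1-g)\leq Cas^4,\qquad\log M\leq C\Delta,\qquad\log(1/\rho)\leq C\Delta.$$
Proposition~\ref{copies} gives $k_s\geq c\ell/(as^4)$ and $k_r\geq c(L+\ell)/\Delta$.

Now suppose that a test has accuracy $1-\epsilon$ with
$$k\leq c\min\Bigl\{\frac\ell{as^4},\frac{L+\ell}\Delta\Bigr\}.$$
If $c$ is small enough, then $(1-g)^k\geq\epsilon^{1/36}$ and $M^k\leq(m/\epsilon)^{1/36}$. With $x=\epsilon/m$, the weighted arithmetic--geometric mean inequality gives
$$\epsilon(M^k-1)/m\leq x^{35/36}-x\leq\tfrac1{36}.$$
Proposition~\ref{copies}(i) now yields $\epsilon\geq\epsilon^{1/36}(1-\frac13-\frac16)$, that is, $\epsilon^{35/36}\geq\frac12$. This is false for $\epsilon\leq\frac13$. Together with the upper bounds on $k_s$ and $k_r$, this shows that $k_t\geq c\min\{k_s,k_r\}$.
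\end{proof}

\subsection{Below the transition, the constant for the homoplasy test is exact}

For $b<\frac12$, the proof of \cite[Theorem 3.3]{ssm} shows that $\psi_H$ accepts a false tree with probability at most $(1-\gamma)^k$, where
$$\gamma=a\Bigl(\frac{1-2b}{1-b}\Bigr)^4.$$
On large trees, this worst-case bound cannot be lowered by any test with strong accuracy. For tests with two-sided error, the only gain comes from occasionally rejecting at random.

\begin{theorem}
\label{exact}
Fix $0<a\leq b<\frac12$ and $k\geq1$, and let $\beta=(1-\gamma)^k$. Consider $k$ i.i.d.\ characters from the random cluster model on binary trees with $n$ leaves and probabilities in $[a,b]$. As $n\to\infty$, the infimum of the $\epsilon\in(0,1)$ for which some test has accuracy $1-\epsilon$ converges to $\beta/(1+\beta)$. For strong accuracy, the corresponding infimum converges to $\beta$.
\end{theorem}

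\begin{proof}
By Lemma~\ref{survival}, $f(h)$ decreases to a positive limit. This limit is a fixed point of $\phi$, so it equals $(2\lambda-1)/\lambda^2$. Hence $a\lambda^4f(h)^4$ decreases to $\gamma$, and $\psi_H$ has strong accuracy $1-\beta$ by Lemma~\ref{homoplasy}. If we overrule its acceptances with probability $\beta/(1+\beta)$, both kinds of error have probability at most $\beta/(1+\beta)$.

Conversely, use the cores of Lemma~\ref{quartet} with $h=\lfloor H/2\rfloor-2$ and $m=2^{\lfloor H/2\rfloor}$. As $n\to\infty$, we have $g\to\gamma$ and $m\to\infty$, while $M$ stays bounded. Proposition~\ref{copies}(i) gives $\epsilon\geq\beta(1-\epsilon)-o(1)$ for accuracy $1-\epsilon$, and $\epsilon\geq\beta-o(1)$ for strong accuracy.
\end{proof}

\subsection{With variation between characters, the homoplasy test is optimal}

Suppose now that the characters are independent, but that each has its own unknown substitution probabilities in $[a,b]$. Accuracy is required for every such choice. Write $k_t^*$, $k_s^*$ and $k_r^*$ for the resulting sequence lengths.

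\begin{theorem}
\label{varying}
Fix $0<a<b<1$. Under the random cluster model on binary trees, with probabilities in $[a,b]$ that may vary between characters, for all $n\geq4$ and $0<\epsilon\leq\frac13$,
$$k_t^*\asymp k_s^*\asymp\frac\ell{s^4},\qquad k_r^*\asymp\frac{L+\ell}{s^4},$$
with constants that depend only on $a$ and $b$.
\end{theorem}

To prove this, we construct mixtures on the two cores that agree on every three leaves. For some finite-state models, mixtures on different trees can agree completely \cite{matsen,ssh,sv}. Homoplasy makes that impossible here (see \cite{cas} for the linear structure of mixtures in this model). The main constraint is that the construction must stay within $[a,b]$, however narrow that interval is.

\begin{lemma}
\label{mimic}
For any $0<a<b<1$, there are an integer $t\geq1$ and random assignments of probabilities from $\{a,b\}$ to the edges of $\G_0$ and $\G_1$ with the following property. After averaging over the assignment, the restriction of the character to any given set of at most three leaves has the same distribution on both cores.
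\end{lemma}

\begin{proof}
Give the central edge probability $a$. For $1\leq\nu\leq4$ and $1\leq i\leq t$, give all the edges in level $i$ of arm $\nu$ probability $a$ if $\xi_{\nu i}=1$, and probability $b$ if $\xi_{\nu i}=0$. Let $U_{\nu i}\in\{1-a,1-b\}$ be the resulting probability that such an edge is uncut. On $\G_0$, the $\xi_{\nu i}$ are independent fair bits, and $\EE$ denotes expectation for this distribution. On $\G_1$, they will have a density $F$ with respect to it.

The distribution of a partition of at most three leaves is determined by the probabilities that given pairs and triples lie within one block. So let $K$ be a set of two or three leaves, and let $J$ be the set of arms that it meets. The subtree spanned by $K$ contains the same number $N_{\nu i}$ of edges from level $i$ of arm $\nu$ in both cores. Whether it contains the central edge depends only on $J$ and the core. Put
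$$\theta(J)=\begin{cases}(1-a)^{-1},&\mbox{if $J=\{1,2\}$ or $\{3,4\}$;}\\ 1-a,&\mbox{if $J=\{1,3\}$ or $\{2,4\}$;}\\ 1,&\mbox{for all other $J\subseteq\{1,2,3,4\}$.}\end{cases}$$
Then $K$ is equally likely to lie within one block on the two cores precisely when
\begin{equation}
\label{target}
\EE_KF:=\frac{\EE\bigl[F\prod_{\nu,i}U_{\nu i}^{N_{\nu i}}\bigr]}{\EE\bigl[\prod_{\nu,i}U_{\nu i}^{N_{\nu i}}\bigr]}=\theta(J).
\end{equation}
Under $\EE_K$ the bits are still independent, and $\xi_{\nu i}$ has mean $\tau_{N_{\nu i}}$, where
$$\tau_N=\frac{(1-a)^N}{(1-a)^N+(1-b)^N},\qquad\tfrac12=\tau_0<\tau_1<\tau_2.$$
In an arm that misses $K$, all the bits have mean $\tau_0$. We call this {\em pattern $0$}. If $|J|\geq2$, an arm that meets $K$ contains one or two of its leaves. For some $1\leq j\leq t$, its first $j$ bits then have mean $\tau_1$ and the others have mean $\tau_2$. We call this {\em pattern $j$}.

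We next construct a function $\Phi$ of the bits $\xi_1,\ldots,\xi_t$ of one arm. It will have mean exactly $0$ in pattern $0$, mean exactly $1$ in every other pattern, and values close to $\{0,1\}$. Let $I$ be the indicator of the event $\sum_i\xi_i>t(\tau_0+\tau_1)/2$. Let $\eta_0$ be the mean of $I$ in pattern $0$, and for $j\geq1$ let $\eta_j$ be the mean of $1-I$ in pattern $j$. By Hoeffding's inequality,
$$0\leq\eta_j\leq\exp\bigl(-t(\tau_1-\tau_0)^2/2\bigr)\qquad(0\leq j\leq t).$$
Define
$$Z=\frac{\xi_1-\tau_0}{\tau_1-\tau_0},\qquad Y=\eta_t+\sum_{i=2}^t(\eta_{i-1}-\eta_i)\frac{\xi_i-\tau_1}{\tau_2-\tau_1},\qquad\Phi=I+ZY-\eta_0(1-Z).$$
In every pattern, $Z$ and $Y$ are independent. In pattern $0$, the mean of $Z$ is $0$, so $\Phi$ has mean $0$. In pattern $j\geq1$, the mean of $Z$ is $1$ and the mean of $Y$ telescopes to $\eta_j$, so $\Phi$ has mean $1$. The bound on the $\eta_j$ shows that $\max|\Phi-I|\to0$ as $t\to\infty$.

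Let $\Phi_\nu$ be this function for arm $\nu$, and set
$$F=\sum_{J'\subseteq\{1,2,3,4\}}\theta(J')\prod_{\nu\in J'}\Phi_\nu\prod_{\nu\notin J'}(1-\Phi_\nu).$$
This polynomial in $\Phi_1,\ldots,\Phi_4$ does not depend on $t$, and it is at least $1-a$ on $\{0,1\}^4$. Hence $F>0$ when $t$ is large enough. The polynomial is multilinear and the arms are independent, so $\EE_KF$ is its value at the four means. If $|J|\geq2$, the means form the indicator vector of $J$, and (\ref{target}) holds. If $J=\{\nu\}$, three of the means vanish. The value is then $1$, whatever the fourth mean is, because $\theta(\emptyset)=\theta(\{\nu\})=1$. So (\ref{target}) holds in this case too. Finally, $\EE F=\theta(\emptyset)=1$, so $F$ is a probability density.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{varying}]
Constants in this proof depend on $a$ and $b$. The upper bounds follow from Lemma~\ref{homoplasy} and $k_t^*\leq k_s^*$.

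For the lower bounds, take $t$ from Lemma~\ref{mimic} and put $N=2^{t+1}$. If $n<N$, then $s\asymp1$, and the bounds follow from Theorem~\ref{rates}. Otherwise, build the trees $\T_\omega$ with this $t$ and with $h,m$ as in (\ref{choice}). Draw the core probabilities as in Lemma~\ref{mimic}, independently for each piece and each character. A procedure that is accurate for every choice of probabilities remains accurate when they are drawn at random. The records are independent across pieces and i.i.d.\ across characters, so Proposition~\ref{copies} applies to their averaged distributions $P$ and $Q$.

The set $R$ is independent of the core. By Lemma~\ref{mimic}, $P$ and $Q$ therefore agree on every record with $|R|\leq3$, and so
$$\rho\geq\PP(|R|\leq3)\geq1-\binom N4z^4\geq1-Cs^4.$$
Also $\rho\geq a^N$, because on either core, given $R$, the partition into singletons has probability at least $a^N$. Hence $\log(1/\rho)\leq(1-\rho)/\rho\leq Cs^4$. Proposition~\ref{copies}(ii) and (\ref{choice}) now give $k_t^*\geq c\ell/s^4$ and $k_r^*\geq c(L+\ell)/s^4$.
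\end{proof}

\section{Concluding comments}
\label{conc}

The random cluster model produces no homoplasy, so it might seem ideally suited to maximum parsimony. Yet suppose that the data come from $\T_{(1,0,\ldots,0)}$, built with the cores of Lemma~\ref{quartet}. With probability at least $(1-g)^k$, every character is also homoplasy-free on $\T_{(0,\ldots,0)}$, and both trees are then most parsimonious. For fixed $a$ and $b>\frac12$, parsimony thus needs order $n^{4\alpha}$ characters in the worst case to single out the true tree, while counting shared states needs only order $n^{2\alpha}$. Theorem~\ref{varying} shows that this saving depends on the characters having common substitution probabilities. Its lower bounds hold even for i.i.d.\ characters from a mixture, since that is what the proof constructs.

Our results concern sequence length alone. The method based on shared states searches over all trees, and we have not shown that its rate can be attained in polynomial time. We have also not treated the finite-state part of the question in \cite{ssm}. Finally, Theorem~\ref{rates} leaves a constant factor undetermined. It would be interesting to know whether $k_r/k_t$ converges when $a=b=\frac12$ and $\epsilon$ is fixed, and whether the limit exceeds $1$.

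\end{document}
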